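# Decentralized Competing Bandits in Many-to-One Markets: A Short Proof of Logarithmic Regret

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zhang and Fang announced that $M$ agents competing for $K$ arms with capacities can each achieve regret $O(\max\{K,M\}\log T/\Delta^2)$ against the agent-optimal stable matching, without predetermined indices and without observing one another. Their algorithm assigns indices, communicates through the market and recurses on sub-markets. We prove the same bound with an algorithm that does none of these things. We assume subgaussian rewards with means in $[0,1]$, and $\Delta$ is the unknown smallest gap between two means of one agent. Agents share a clock and arm labels, and know $K$, $M$ and $T$. Capacities and strict arm preferences are arbitrary and unknown. The proof consists of two standard tail bounds and one blocking-pair argument.

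## KEYWORDS

Competing Bandits; Stable Matching; Decentralized Learning

## 1 INTRODUCTION

A worker on an online labor platform learns what an employer is worth to her only by being hired, and she must compete for each position. Liu et al. [9] model this as a bandit problem in which workers are agents, employers are arms, and each arm accepts the applicant it likes best. In the many-to-one version, an arm accepts several applicants. Zhang and Fang [13] state a regret bound of $O(\max\{K,M\}\log T/\Delta^2)$ for this version under four requirements.

- **Full decentralization.** There is no platform, no explicit communication and no predetermined index. The algorithm SUBMARINE [13], like its one-to-one predecessor [14], builds a communication protocol inside the market.
- **Unrestricted, private arm preferences.** Maheshwari et al. [10] avoid coordination by skipping arms that often reject, but they need structured preferences with a unique stable matching.
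- **Own feedback only.** An agent sees only her own acceptance and reward. The decentralized algorithms of Kong and Li [6, 7] also observe whom each arm accepts. Recent work removes even the common clock in one-to-one markets, with bounds that carry a factor $K^2$ [5], or $K^4$ when both sides learn [3].
- **Agent-optimal regret.** Random exploration followed by deferred acceptance gives logarithmic regret in one-to-one markets if $\Delta$ is known [9]. A phased version gives order $\log^{1+\varepsilon}T$ if it is not [1].

When $\Delta$ is unknown, agents finish learning at different times. The algorithms of [6, 13, 14] therefore coordinate the end of exploration. SUBMARINE does so using indices, districts, an influence graph, its outer closed circles, and a recursion on sub-markets.

**Contribution.** We show that the end of exploration need not be coordinated. Each agent explores at random until she can rank the arms still on her list, and then starts deferred acceptance on her own. Throughout, she deletes an arm she is trying only if it accepts her too rarely during a block of rounds. Every block contains many rounds in which no other explorer visits her stable arm, and stability forces that arm to accept her in those rounds. This gives the bound of [13] under all four requirements, with an absolute constant and no additive term.

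The extended abstract [13] states its theorem informally and contains no proof. It does not define $\Delta$ or list the algorithm's inputs. We use the gap of [14] and take $K$, $M$ and $T$ as known. We prove the guarantee for our own algorithm and do not analyze SUBMARINE.

Several ingredients come from earlier work. The closest design is AETDA [7], where exploring and committed agents coexist and agents delete occupied arms. It identifies those arms through a platform or observed matchings. Random exploration appears in [9, 12], and [13] lists random pulls among its techniques. Boursier and Perchet [2] infer that an arm is occupied from repeated failures, in a model without arm preferences. A designated parking arm appears in [3]. Our stopping test is the confidence-interval test of [6], and Lemma 3 adapts the optimality argument of Gale and Shapley [4]. What we add is the observation that one acceptance count keeps that argument valid while other agents are still exploring.

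## 2 COLLISION STRUCTURE

**Model.** There are $M$ agents, arms $1,\dots,K$, and a horizon $T\ge2$. We assume $K\ge2$, since with one arm the regret is zero. Arm $k$ has a capacity $S_k\ge1$ and a strict ranking $\succ_k$ of the agents. In each round every agent pulls one arm. Arm $k$ accepts the $S_k$ best agents who pull it, or all of them if there are fewer.

A rejected agent receives $0$. The $n$-th time arm $k$ accepts agent $j$, she receives $X_{jk}(n)$. These variables are independent, $X_{jk}(n)$ has mean $u_{jk}\in[0,1]$, and $X_{jk}(n)-u_{jk}$ is $1$-subgaussian. We assume

$$\Delta=\min_j\min_{k\ne k'}|u_{jk}-u_{jk'}|>0 .$$

An agent knows $K$, $M$, $T$, the arm labels and the round number. She observes only whether she is accepted and her own reward. Agent names are used only in the analysis.

Agents prefer arms with higher means, and prefer any arm to being unmatched. A matching assigns each agent at most one arm and respects the capacities. A pair $(i,k)$ *blocks* it if $i$ prefers $k$ to her assignment, and $k$ has a vacancy or holds some $j$ with $i\succ_k j$. A matching with no blocking pair is *stable*. There is a stable matching $m^*$ that every agent weakly prefers to every other stable matching [4]. Put $u_j^*=u_{j,m^*(j)}$, or $u_j^*=0$ if $j$ is unmatched in $m^*$. The regret of $j$ is

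$$Reg^*(T,j)=T u_j^*-\mathbb E[\text{total reward of $j$ in rounds }1,\dots,T].$$

**Private rounds.** A single rejection cannot be trusted, because it may be caused by an explorer who is only passing through. We therefore look at rounds in which this cannot happen. Set

$$L=\max\{K,M\},\qquad w=\lceil 8\ln T\rceil,\qquad B=12Lw,$$

and divide time into *blocks* of $B$ rounds. For the analysis we let the market run for $T$ full blocks, which does not affect the first $T$ rounds.

**Definition 1 (Random arm).** *The parking arm of round $t$ is arm $1$ if $t$ is odd and arm $2$ if $t$ is even. In each round $t$, each agent $j$ independently draws a uniform number from $\{1,\dots,L\}$. Her random arm $a_j(t)$ is that number if it is at most $K$, and is the parking arm otherwise.*

The parking arm absorbs the surplus when $M>K$, so no agent has to abstain.

**Definition 2 (Private round).** *Round $t$ is private for $(j,k)$ if $a_j(t)=k$ and $a_i(t)\ne k$ for all $i\ne j$.*

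Let $\hat u_{jk}(r)$ be the average of $X_{jk}(1),\dots,X_{jk}(rw)$. Private rounds and these averages depend only on the draws and the reward sequences, and not on which arms the agents actually pull.

**Lemma 1.** *With probability at least $1-2MK/T$, the following hold for all agents $j$, arms $k$ and blocks $r\le T$:*

*(a) block $r$ contains at least $w$ rounds that are private for $(j,k)$;*

*(b) $|\hat u_{jk}(r)-u_{jk}|\le 1/\sqrt r$.*

*Proof.* Fix $j,k,r$. In at least $B/2=6Lw$ rounds of the block, $k$ is not the parking arm. Each of these rounds is private for $(j,k)$, independently, with probability

$$\frac1L\Big(1-\frac1L\Big)^{M-1}\ge\frac1L\Big(1-\frac1L\Big)^{L-1}\ge\frac1{3L}.$$

So the number $Z$ of private rounds among them is binomial with mean at least $2w$. The Chernoff bound $\Pr(Z\le\mathbb EZ/2)\le e^{-\mathbb EZ/8}$ [11] shows that (a) fails with probability at most $e^{-w/4}\le T^{-2}$.

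An average of $n$ independent centered $1$-subgaussian variables exceeds $\varepsilon$ in absolute value with probability at most $2e^{-n\varepsilon^2/2}$ [8]. So (b) fails with probability at most $2e^{-w/2}\le2T^{-4}\le T^{-2}$. A union bound over the $MKT$ triples finishes the proof. ∎

Write $\mathcal E$ for the event in Lemma 1.

## 3 ALGORITHM

Each agent $j$ keeps a list that initially contains all arms. She starts as an *explorer* and later becomes a *proposer* for good. In block $r$ she acts as follows.

- **Explorer.** She pulls $a_j(t)$ in every round $t$, whether or not that arm is on her list. At the end of the block she deletes every listed arm that accepted her fewer than $w$ times in the block. If the estimates $\hat u_{jk}(r)$ of the remaining arms differ pairwise by more than $2/\sqrt r$, she sorts the list by decreasing estimate and becomes a proposer.
- **Proposer.** She pulls the first arm on her list throughout the block. At the end she deletes it if it accepted her fewer than $w$ times in the block. If her list is empty, she pulls arm $1$.

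An arm that survives $r$ blocks of exploration has given the agent at least $rw$ rewards. She can therefore compute every estimate she uses.

**Theorem 1.** *In the model of Section 2, with arbitrary capacities and strict arm preferences, suppose every agent runs the algorithm above. Then every agent $j$ has*

$$Reg^*(T,j)\le\frac{220\max\{K,M\}\lceil8\ln T\rceil}{\Delta^2}=O\Big(\frac{\max\{K,M\}\log T}{\Delta^2}\Big).$$

We first show that exploration ends with correct rankings, and then that no agent loses her stable arm.

**Lemma 2.** *On $\mathcal E$, every proposer's list is in her true order of preference, and there are no explorers after block $R=\lfloor16/\Delta^2\rfloor+1$.*

*Proof.* By Lemma 1(b), each estimated difference in block $r$ is within $2/\sqrt r$ of the true difference. So a list that passes the test is sorted correctly, and later deletions preserve the order. In block $R$, any two estimates of an agent differ by at least $\Delta-2/\sqrt R>2/\sqrt R$, so every remaining explorer passes the test. ∎

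**Lemma 3.** *On $\mathcal E$, no agent $j$ who is matched in $m^*$ ever deletes $m^*(j)$.*

*Proof.* We use induction on blocks. Suppose no such deletion occurred before the current block. By Lemma 2, every proposer $i$ then pulls either $m^*(i)$ or an arm she prefers to her assignment in $m^*$. This also holds if $i$ is unmatched in $m^*$, since she prefers any arm.

Let $k=m^*(j)$. Agent $j$ can delete $k$ in this block only if she is an explorer or is proposing to $k$. In either case, consider a round that is private for $(j,k)$. In it, $j$ pulls $k$, and every other agent $i$ who pulls $k$ is a proposer.

If such an agent has $i\succ_k j$, then $m^*(i)=k$, since otherwise $(i,k)$ would block $m^*$. As $m^*$ also assigns $j$ to $k$, at most $S_k-1$ agents ranked above $j$ pull $k$ in this round. Hence $k$ accepts $j$. By Lemma 1(a) this happens at least $w$ times in the block, so $j$ keeps $k$. ∎

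*Proof of Theorem 1.* If $j$ is unmatched in $m^*$, her regret is at most $0$. Otherwise, call a round *bad* unless $j$ is accepted by an arm of mean at least $u_j^*$. Given the past and the current pulls, her expected reward falls short of $u_j^*$ only in bad rounds, and then by at most $1$. So her regret is at most the expected number of bad rounds among the first $T$.

Assume $\mathcal E$, and consider a block after block $R$. By Lemma 2, every agent pulls one fixed arm throughout it, so $j$ is accepted in all of its rounds or in none. In the first case no round of the block is bad, by Lemmas 2 and 3. In the second case $j$ deletes an arm, which by Lemma 3 happens at most $K-1$ times. So at most $R+K-1\le16/\Delta^2+K$ blocks contain a bad round.

Outside $\mathcal E$ we count all $T$ rounds as bad. Therefore

$$Reg^*(T,j)\le12Lw\Big(\frac{16}{\Delta^2}+K\Big)+2MK .$$

Finally, the $K$ means of an agent lie in $[0,1]$ and are at least $\Delta$ apart, so $K\le1+1/\Delta\le2/\Delta^2$. The right side is thus at most $(216w+4)L/\Delta^2\le220Lw/\Delta^2$. ∎

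The next two remarks are not needed for the theorem.

**Remark 1 (Known parameters).** The proof works for any common integer $L\ge\max\{K,M\}$, with $L$ replacing $\max\{K,M\}$ in the bound. So an upper bound on $M$ suffices. If $T$ is unknown, the agents can restart with horizons $T_i=2^{2^i}$, $i\ge0$. Cutting a run short cannot increase its number of bad rounds, and the runs begun by time $T$ satisfy $\sum_i\ln T_i\le4\ln T$. The order of the bound is unchanged.

**Remark 2 (The market settles on $m^*$).** Assume $\mathcal E$. Say that $k$ is *closed* to $j$ in a block if at least $S_k$ proposers ranked above $j$ pull $k$. An agent who deletes $k$ was rejected in a private round, so $k$ was closed to her. It stays closed, because the best $S_k$ proposers at $k$ do not delete it.

There are at most $MK$ deletions. So, provided $R+MK+1\le T$, one of the blocks $R+1,\dots,R+MK+1$ has none, and the pulls never change afterwards. Every arm that an agent prefers to her outcome has then been deleted from her list, and so is closed to her. The realized matching is therefore stable. By Lemmas 2 and 3 every agent weakly prefers it to $m^*$, so it equals $m^*$.

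## 4 CONCLUSION

With a common clock and a known number of agents, the regret bound of Zhang and Fang for many-to-one markets needs no indices, messages or sub-markets. Random exploration leaves every agent enough private rounds at every arm, and her stable arm accepts her whenever she pulls it in one of them. Each agent can therefore start deferred acceptance as soon as she herself is ready.

## REFERENCES

[1] Soumya Basu, Karthik Abinav Sankararaman, and Abishek Sankararaman. 2021. Beyond $\log^2(T)$ regret for decentralized bandits in matching markets. In *ICML*.

[2] Etienne Boursier and Vianney Perchet. 2019. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. In *NeurIPS*.

[3] Jing Chen, Mengtong Gao, and Zhenhe Zhang. 2026. Decentralized dynamic stable matching. arXiv:2610.41912.

[4] David Gale and Lloyd S. Shapley. 1962. College admissions and the stability of marriage. *The American Mathematical Monthly* 69, 1, 9–15.

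[5] Mengtong Gao, Zhenhe Zhang, Jichen Li, Wentao Zhou, Xuanzhi Xia, and Jing Chen. 2026. Decentralized bandits without global clock for dynamic matching market. In *ICML*.

[6] Fang Kong and Shuai Li. 2023. Player-optimal stable regret for bandit learning in matching markets. In *SODA*, 1512–1522.

[7] Fang Kong and Shuai Li. 2024. Improved bandits in many-to-one matching markets with incentive compatibility. In *AAAI*. arXiv:2401.01528.

[8] Tor Lattimore and Csaba Szepesvári. 2020. *Bandit Algorithms*. Cambridge University Press, Chapter 5.

[9] Lydia T. Liu, Horia Mania, and Michael I. Jordan. 2020. Competing bandits in matching markets. In *AISTATS*, 1618–1628.

[10] Chinmay Maheshwari, Shankar Sastry, and Eric Mazumdar. 2022. Decentralized, communication- and coordination-free learning in structured matching markets. In *NeurIPS*.

[11] Michael Mitzenmacher and Eli Upfal. 2005. *Probability and Computing*. Cambridge University Press, Chapter 4.

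[12] Jonathan Rosenski, Ohad Shamir, and Liran Szlak. 2016. Multi-player bandits: a musical chairs approach. In *ICML*.

[13] Yirui Zhang and Zhixuan Fang. 2024. Decentralized competing bandits in many-to-one matching markets: Extended abstract. In *AAMAS*.

[14] Yirui Zhang, Siwei Wang, and Zhixuan Fang. 2022. Matching in multi-arm bandit with collision. In *NeurIPS*, 9552–9563.
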